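# Coarse Persuasion at Typical Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rating scale is chosen once and then used under many priors. Existing bounds on the cost of limiting a persuader to $k$ messages are worst cases over priors. I determine how far they improve when the game is fixed and the prior is random. Suppose that the sender's interim payoff is nonnegative and not identically zero, there are $n$ states, the prior is uniformly distributed, and $2\le k<n$. In every such game, $k$ messages secure at least the share $\frac{k-1}{n}\left(1+\frac1k+\dots+\frac1n\right)$ of the average unconstrained value. The $n$th message accounts for at most about $3/n^2$ of that value, against $2/n$ at the worst prior. It comes within a factor $1-\varepsilon$ of the worst case with probability at most $4\varepsilon^{n-1}$. One belief-threshold game attains the average bounds for all $k$, and it is also the worst game in first-order stochastic dominance. The average bound extends to Dirichlet distributions with integer parameters summing to $N$, and to games with many states but only $n$ actions that benefit the sender. Its constant is exact whenever $n$ divides $N$. In that case, as $n$ grows, the worst-case value of the $n$th message can be approached on average if and only if $N/(n\ln n)\to\infty$.

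## 1 Introduction

A reporting language usually outlives the circumstances in which it was adopted. A bank applies one set of loan grades in every branch, through booms and recessions. A health authority uses one inspection scale in every district. The number of categories stays fixed while the pool being rated changes, and the prior changes with the pool.

Aybas and Turkel (2026) study the persuasion model of Kamenica and Gentzkow (2011) when the sender has only $k$ messages. With payoffs normalized to be nonnegative, they prove that the $k$th message contributes at most the fraction $2/k$ of the $k$-message value. They also show that this constant cannot be lowered. Their example uses a carefully placed prior, at which all messages contribute the same amount.

An institution that must pick one scale for many pools needs to know more. Can a single game be close to this worst case at most priors? If it cannot, what is the best guarantee on average? How much must be known about the prior before the worst case becomes relevant? The answers are not immediate, because a game may offer different opportunities for persuasion in different parts of the simplex, each tailored to the priors nearby.

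This paper fixes an arbitrary game with nonnegative interim payoffs and draws the prior at random. Both players observe the prior, and the sender then designs her experiment.

**Average value of capacity.** Suppose that the game has $n$ states, or has more states but at most $n$ actions that can benefit the sender. Let the prior have a Dirichlet distribution with integer parameters summing to $N$. For $2\le k<n$, Theorem 1 shows that $k$ messages secure at least the share
$$
\mathbb E\big[\text{sum of the $k-1$ largest coordinates of }P\big],\qquad P\sim\operatorname{Dir}(N/n,\dots,N/n),
$$
of the average unconstrained value. With $n$ states and a uniformly distributed prior, two messages secure about $(\ln n)/n$, whereas the best guarantee at a given prior is $1/n$. The bound on the last message falls from $2/n$ to about $3/n^2$.

**The distribution of losses.** For a uniformly distributed prior, Theorem 2 bounds the entire distribution of the share retained with $k$ messages. In any game with a nonzero payoff, the priors at which the last message comes close to the Aybas–Turkel bound have exponentially small volume.

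**Belief-threshold games.** The constant of Theorem 1 is exact whenever $n$ divides $N$, and Theorem 2 is exact for every number of states. The extremal game is a belief-threshold game in which the receiver acts only when he is certain. This also identifies the limits of averaging. Along sequences with $n\mid N$ and $n\to\infty$, the constant $2/n$ for the last message is asymptotically sharp on average exactly when $N/(n\ln n)\to\infty$.

**Relationship to the literature.** Besides their marginal bound, Aybas and Turkel (2026) show that $k$ messages retain the share $k(k-1)/(n(n-1))$ of the unconstrained value. Dughmi, Kempe and Qiang (2016) give games in which only $O(k/n)$ is retained. Their device of a garbage signal, whose payoff is ignored, gives the elementary guarantee $(k-1)/n$. I use the same device and take this stronger guarantee as the benchmark. Gradwohl, Hahn, Hoefer and Smorodinsky (2022) obtain the tight ratio $k/n$ for symmetric instances with $n$ actions. All of these results concern a given prior. So do the analysis of repeated persuasion by Le Treust and Tomala (2019) and the characterization of undominated finite summaries by Whitmeyer (2026).

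The proofs start from the familiar fact that a set of optimal posteriors remains optimal throughout its convex hull; see Lipnowski and Mathevet (2017) and Caplin, Dean and Leahy (2022) for related uses. The comparison of heterogeneous with identically distributed variables follows Hoeffding (1956) and Sen (1970). The probabilistic step in Theorem 2 is a special case of a theorem of Cohen and Sackrowitz (1987). Theorem 1 also needs a joint convexity property of the gamma family, Lemma 4, which I have not found in the literature. The closest result I know is the Raşa-type inequality of Komisarski and Rajba (2018), which assumes stochastically ordered distributions.

## 2 The Model

**Primitives.** The state space $\Omega$ has $d$ elements and the action space $A$ is compact. The payoffs $u^S,u^R:A\times\Omega\to\mathbb R$ of the sender (she) and the receiver (he) are continuous. At belief $\mu$, the receiver chooses a best response $\hat a(\mu)$ and resolves indifference in the sender's favor. Her interim payoff is
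$$
\hat u^S(\mu)=\sum_\omega\mu(\omega)\,u^S(\hat a(\mu),\omega).
$$
Throughout, $\hat u^S$ is nonnegative and not identically zero. Any nonconstant interim payoff satisfies this after its infimum is subtracted, which is the normalization of Aybas and Turkel.

**Coarse communication.** Given a common prior $\mu_0$, let $V(k,\mu_0)$ be the maximum expectation of $\hat u^S$ over distributions of posteriors with mean $\mu_0$ and at most $k$ support points. Let $V^*(\mu_0)$ be the value without the support constraint. It is the concave envelope of $\hat u^S$ at $\mu_0$, and $\min\{d,|A|\}$ messages attain it (Kamenica and Gentzkow, 2011). Write $\Delta_k(\mu_0)=V(k,\mu_0)-V(k-1,\mu_0)$.

The sender can keep the $k-1$ most valuable of $\ell$ messages and pool the others. Hence
$$
V(k,\mu_0)\ \ge\ \frac{k-1}{\ell}\,V(\ell,\mu_0)\qquad(2\le k\le\ell).\tag{1}
$$

**The order of a game.** An action $a$ is *valued* if $u^S(a,\omega)>0$ for some $\omega$. For $3\le n\le d$, a game has *order $n$* if $n=d$ or the game has at most $n$ valued actions. One may take $n=\min\{d,|A|\}$ whenever this number is at least three.

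**Populations of priors.** A *population* is a distribution of $\mu_0$. It has *precision $N$* if it is a finite mixture of Dirichlet distributions, each with positive integer parameters summing to $N$. Equivalently, its density is a homogeneous polynomial of degree $N-d$ with nonnegative coefficients.

The uniform population has precision $d$. Suppose that a regulator starts from the uniform population and observes $N-d$ independent past cases, each through an arbitrary noisy signal of its state. Each likelihood is linear in $\mu_0$ with nonnegative coefficients, so her belief about $\mu_0$ has precision $N$.

Averages over the population are denoted by $\overline V(k)$, $\overline V^*$ and $\overline\Delta_k$.

**Notation.** Let $S_j(x)$ be the sum of the $j$ largest coordinates of $x$. This function is convex and positively homogeneous. Let $H_j=1+\frac12+\dots+\frac1j$. For $1\le j<n$, define
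$$
\beta_j(n,N):=\mathbb E\,S_j(P),\qquad P=(P_1,\dots,P_n)\sim\operatorname{Dir}(N/n,\dots,N/n).
$$
Since $S_j(P)>j/n$ almost surely, $\beta_j(n,N)>j/n$.

Let $G_\alpha$ denote a gamma variable with shape $\alpha$ and unit scale. A vector of independent gamma variables divided by its sum is Dirichlet and is independent of the sum. For nonnegative $f$ that is positively homogeneous of degree one, this gives
$$
\mathbb E f(G_{\alpha_1},\dots,G_{\alpha_n})=\Big(\sum_i\alpha_i\Big)\,\mathbb E f(P),\qquad P\sim\operatorname{Dir}(\alpha).\tag{2}
$$

## 3 Geometry of Persuasion at a Random Prior

**Cells.** The first step divides the simplex into regions on which the sender can use the same posteriors. Call a $(d-1)$-dimensional simplex contained in $\Delta(\Omega)$ a *cell*.

**Lemma 1.** *There is a nondecreasing sequence of nonnegative concave functions $\phi_r$ that converges to $V^*$ on the interior of $\Delta(\Omega)$ and has the following property. For each $r$, $\Delta(\Omega)$ is a finite union of cells with disjoint interiors such that, on a cell with vertices $\nu_1,\dots,\nu_d$,*
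$$
\phi_r\Big(\sum_i\tau_i\nu_i\Big)=\sum_i\tau_i\,\hat u^S(\nu_i)\qquad\text{for every probability vector }\tau.
$$

Within a cell, the sender induces the posteriors $\nu_i$. The message probabilities $\tau_i$ are the barycentric coordinates of the prior.

**Message probabilities.** The game determines the cells, but it cannot make these coordinates more precise than the prior.

**Lemma 2.** *Suppose that the population has precision $N$. Conditional on $\mu_0$ lying in a given cell, the distribution of its barycentric coordinates also has precision $N$.*

This is why tailoring a game to many priors does not help. A cell can be drawn so that all messages are equally likely at its center. Under the uniform population, however, the prior is uniform within the cell, no matter how small the cell is.

**Selecting messages.** Fix a cell and put $v_i=\hat u^S(\nu_i)$.

**Lemma 3.** *In a game of order $n$, the vertices of a cell can be partitioned into nonempty groups $I_1,\dots,I_n$ such that, for every probability vector $\tau$ and every $2\le k<n$,*
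$$
V\Big(k,\sum_i\tau_i\nu_i\Big)\ \ge\ S_{k-1}(y_1,\dots,y_n),\qquad y_g:=\sum_{i\in I_g}v_i\tau_i .
$$

**Unequal messages.** The groups may differ both in their payoffs and in how much of the precision they receive. A game might try to equalize their contributions by attaching low payoffs to the groups with the most volatile probabilities. The next lemma controls the two kinds of asymmetry together.

**Lemma 4.** *For every $t\ge0$, the function*
$$
(m,\alpha)\ \longmapsto\ \mathbb E\Big(\frac m\alpha G_\alpha-t\Big)^+
$$
*is jointly convex on $[0,\infty)\times(0,\infty)$.*

Thus a finite mixture of gamma distributions is a mean-preserving spread of the gamma distribution with the same mean and the average shape. It follows that asymmetry never lowers the share of expected value carried by the best messages.

**Proposition 1.** *Let $P\sim\operatorname{Dir}(\alpha_1,\dots,\alpha_n)$, where the $\alpha_g>0$ sum to $N$. For all $c_1,\dots,c_n\ge0$ and $1\le j<n$,*
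$$
\mathbb E\,S_j(c_1P_1,\dots,c_nP_n)\ \ge\ \beta_j(n,N)\ \mathbb E\sum_g c_gP_g .
$$

## 4 Average Value of Communication Capacity

Applying Proposition 1 in each cell gives the main bound.

**Theorem 1.** *For every game of order $n$, every population of precision $N$, and every $2\le k<n$,*
$$
\overline V(k)\ \ge\ \beta_{k-1}(n,N)\,\overline V^* .
$$
*In particular, $\overline\Delta_n\le\big(1-\beta_{n-2}(n,N)\big)\overline V(n)$.*

Theorem 3 shows that these constants are exact when $n$ divides $N$. The population need not be symmetric, and the game may be chosen with full knowledge of it.

**The uniform population.** Here the constants have a closed form.

**Corollary 1.** *Suppose that there are $n\ge3$ states and the population is uniform. For $2\le k<n$,*
$$
\overline V(k)\ \ge\ \frac{k-1}{n}\big(1+H_n-H_{k-1}\big)\,\overline V(n),
\qquad\text{and}\qquad
\overline\Delta_n\ \le\ \frac{3n-2}{n^2(n-1)}\,\overline V(n).
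$$

As $n\to\infty$ with $k/n\to\kappa\in(0,1)$, the guaranteed share tends to $\kappa(1-\ln\kappa)$, compared with $\kappa$ in (1). About 19 percent of the messages then secure half of the average value, and half of the messages secure more than 84 percent.

**Illustration of the bounds.** The table lists the guaranteed shares with eight states. The first two rows hold at every prior. The third holds on average over the uniform population.

| Messages $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Aybas and Turkel | 0.036 | 0.107 | 0.214 | 0.357 | 0.536 | 0.750 |
| Inequality (1) | 0.125 | 0.250 | 0.375 | 0.500 | 0.625 | 0.750 |
| Corollary 1 | 0.340 | 0.554 | 0.707 | 0.817 | 0.897 | 0.951 |

**The distribution of losses.** A ratio of averages gives little weight to priors with low stakes. The next result treats all priors alike and compares all capacities at once.

**Theorem 2.** *Suppose that there are $n\ge3$ states and the population is uniform. For every bounded, continuous, coordinatewise nondecreasing $h:\mathbb R^{n-2}\to\mathbb R$,*
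$$
\mathbb E\,h\Big(\frac{V(2,\mu_0)}{V^*(\mu_0)},\dots,\frac{V(n-1,\mu_0)}{V^*(\mu_0)}\Big)\ \ge\ \mathbb E\,h\big(S_1(\mu_0),\dots,S_{n-2}(\mu_0)\big).
$$

In particular, the share retained with $k$ messages first-order stochastically dominates the prior probability of the $k-1$ most likely states. This limits the set of priors at which the Aybas–Turkel bound on the last message is nearly attained.

**Corollary 2.** *Under the assumptions of Theorem 2, for $0<\varepsilon<1$,*
$$
\Pr\Big[\Delta_n(\mu_0)\ge(1-\varepsilon)\frac2n V(n,\mu_0)\Big]\ \le\ \frac{2(n-1)}{n-2}\,\varepsilon^{\,n-1}.
$$

The coefficient is at most four. With twenty states, the last message reaches half of its worst-case share at fewer than five priors in a million, whatever the game.

## 5 Belief-Threshold Games

The extremal examples come from the class introduced by Aybas and Turkel. Partition $\Omega$ into nonempty events $E_1,\dots,E_n$ and fix $T\in(0,1]$. The receiver has a default action that pays both players zero. He also has $n$ risky actions, and action $i$ pays him $\mathbf 1\{\omega\in E_i\}/T-1$. Every risky action pays the sender one, so the game has order $n$.

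Let $p=(\mu_0(E_1),\dots,\mu_0(E_n))$. When $T=1$, the receiver leaves the default only if he knows the event. At every interior prior,
$$
V(k,\mu_0)=S_{k-1}(p)\quad(2\le k<n),\qquad V(n,\mu_0)=V^*(\mu_0)=1.\tag{3}
$$

### 5.1 Tightness

**Theorem 3.** *Consider belief-threshold games with $T=1$.*

1. *Let $3\le n\le d\le N$, with $n$ dividing $N$. There are a partition into $n$ events and a Dirichlet population of precision $N$ for which all the inequalities of Theorem 1 hold with equality.*
2. *If the events are singletons and the population is uniform, then Corollary 1 and Theorem 2 hold with equality. So does Corollary 2 for $\varepsilon\le1/4$.*

The sharpness of the average bounds does not rest on the endpoint $T=1$. For $T<1$, Aybas and Turkel (2026, Lemma 2, Theorem 2 and Appendix D) show that $V(k,\mu_0)$ equals one if $S_k(p)\ge T$ and equals $S_{k-1}(p)/T$ otherwise. As $T\uparrow1$, these values converge to (3) at interior priors, and their averages converge as well.

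### 5.2 Comparative Statics

**Precision.** For fixed $n$, the law of large numbers gives $\beta_j(n,N)\to j/n$ as $N\to\infty$. In this limit, Theorem 1 returns to the benchmark $(k-1)/n$ and to the constant $2/n$. The next result locates the transition for large $n$.

For $0<\lambda<\infty$, let $x_-(\lambda)<1<x_+(\lambda)$ be the solutions of
$$
x-1-\ln x=1/\lambda .
$$
Set $x_-(0)=0$, $x_+(0)=\infty$ and $x_\pm(\infty)=1$.

**Proposition 2.** *Suppose that $n\to\infty$, $N\ge n$, and $N/(n\ln n)\to\lambda\in[0,\infty]$. Then*
$$
\frac{\beta_1(n,N)}{1/n}\to x_+(\lambda),\qquad\frac{1-\beta_{n-2}(n,N)}{2/n}\to x_-(\lambda).
$$

With $n$ states, a regulator who has seen $O(n\ln n)$ past cases can therefore improve both worst-case constants by a factor bounded away from one. Under the uniform population $N=d$, so additional states play the role of additional data. If $n$ divides $d$ and $d/(n\ln n)\to\infty$, threshold games asymptotically attain the Aybas–Turkel bound on average. The same holds for fixed $n$ as $d\to\infty$. Averaging thus yields no better constant that depends on the number of messages alone.

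**Two coarse capacities.** One may also compare two capacities that are both smaller than the number of states. Under the uniform population, the bounds above determine the best guarantee up to a constant factor.

**Proposition 3.** *Let the population be uniform and let $2\le k<\ell\le d$. Put*
$$
L=\max\Big\{\frac{k-1}{\ell},\ \frac{k-1}{d}\big(1+H_d-H_{k-1}\big)\Big\}.
$$
*Every game with $d$ states satisfies $\overline V(k)\ge L\,\overline V(\ell)$. Some belief-threshold game with $d$ states satisfies $\overline V(k)\le5L\,\overline V(\ell)$.*

## 6 Conclusion

A coarse language is most costly when the sender has many messages that matter equally. A game can arrange this at one prior, but Lemma 2 limits how well it can do so across a population. The resulting guarantee on average value is exact when the order of the game divides the precision of the population. For the uniform population, one threshold game is the worst case even in distribution.

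Three questions remain open. I have not determined the best constant in Theorem 1 when $n$ does not divide $N$. Theorem 2 is proved only for the uniform population. Finally, the marginal bounds are exact for the $n$th message in games of order $n$, and I have not determined the best bound on a single earlier increment $\overline\Delta_k$.

## A Proofs

### A.1 Cells and Message Probabilities

**Proof of Lemma 1.** Choose a sequence of beliefs whose graph points $(\nu,\hat u^S(\nu))$ are dense in the graph of $\hat u^S$. Let $F_r$ consist of the first $r$ of these beliefs and all degenerate beliefs. Define
$$
\phi_r(\mu)=\max\big\{z:(\mu,z)\in\operatorname{conv}\{(\nu,\hat u^S(\nu)):\nu\in F_r\}\big\}.
$$
These functions are concave and nondecreasing in $r$, and $0\le\phi_r\le V^*$. The graph of $\phi_r$ is the union of the $(d-1)$-dimensional upper faces of a polytope whose vertices lie on the graph of $\hat u^S$. Triangulating each of these faces without new vertices and projecting onto $\Delta(\Omega)$ gives the cells.

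The limit $\phi=\lim_r\phi_r$ is concave. At an interior point $\mu$, there is therefore an affine function $\psi\ge\phi$ with $\psi(\mu)=\phi(\mu)$. We have $\psi(\nu)\ge\hat u^S(\nu)$ for all $\nu\in\bigcup_rF_r$. Density in the graph extends this inequality to all beliefs. Hence $V^*(\mu)\le\psi(\mu)=\phi(\mu)$. ∎

**Proof of Lemma 2.** Let $q$ be the density of the population, written as a homogeneous polynomial of degree $N-d$ with nonnegative coefficients. The map $\tau\mapsto\sum_i\tau_i\nu_i$ is an affine bijection from the standard simplex onto the cell. The conditional density of $\tau$ is therefore proportional to $q(\sum_i\tau_i\nu_i)$. Every $\nu_i$ has nonnegative coordinates, so this is again a homogeneous polynomial of degree $N-d$ with nonnegative coefficients. ∎

**Proof of Lemma 3.** If $n=d$, use singleton groups. Otherwise, every vertex with $v_i>0$ induces a valued action. Group these vertices by the action $\hat a(\nu_i)$, and distribute the other vertices arbitrarily, using at most $n$ groups in all. Then split groups until there are exactly $n$. In both cases, the vertices of a group that have $v_i>0$ induce a common action.

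Start from the information structure that induces $\nu_i$ with probability $\tau_i$. Select $k-1$ groups with the largest values of $y_g$. In each selected group, merge the posteriors with $v_i>0$ into one message. Their common action is still a best response after the merger. By the tie-breaking rule, this message contributes at least $y_g$. Merge all remaining posteriors into one further message, whose contribution is nonnegative. ∎

### A.2 The Gamma Inequality

**Proof of Lemma 4.** Define $R(t;m,\alpha)=\mathbb E(t-mG_\alpha/\alpha)^+$. The function in the lemma equals $R+m-t$, so it suffices to show that $R$ is convex in $(m,\alpha)$. By continuity, we may assume $m>0$.

The first two parameter derivatives of the gamma density are bounded by an integrable function, locally uniformly in the parameters. Hence $R$ is twice continuously differentiable in $(m,\alpha)$. Its derivatives are continuous in $t$ and are $O(t)$, again locally uniformly in the parameters. This justifies differentiating the Laplace transform below.

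For $c>0$, we have $R(t;cm,\alpha)=cR(t/c;m,\alpha)$. It is therefore enough to check the Hessian, for all $t$, at points where $m=\alpha$. Fix such a point and $\xi,\eta\in\mathbb R$, and put
$$
Q(t)=\frac{d^2}{d\epsilon^2}\,R\big(t;\ \alpha+\epsilon(\xi+\eta),\ \alpha+\epsilon\xi\big)\Big|_{\epsilon=0}.
$$
We must show that $Q\ge0$.

**Step 1: the transform of $Q$.** For $s>0$,
$$
\int_0^\infty e^{-st}R(t;m,\alpha)\,dt=s^{-2}\,(1+sm/\alpha)^{-\alpha}.
$$
Along the chosen line, the logarithm of the last factor is
$$
-(\alpha+\epsilon\xi)\ln\Big(1+s+\frac{\epsilon\eta s}{\alpha+\epsilon\xi}\Big)
=-(\alpha+\epsilon\xi)\ln(1+s)-\frac{\epsilon\eta s}{1+s}+\frac{\epsilon^2\eta^2s^2}{2\alpha(1+s)^2}+O(\epsilon^3).
$$
Consequently,
$$
\int_0^\infty e^{-st}Q(t)\,dt=(1+s)^{-\alpha}\left[\Big(\xi\,\frac{\ln(1+s)}{s}+\frac{\eta}{1+s}\Big)^2+\frac{\eta^2}{\alpha(1+s)^2}\right].\tag{4}
$$

**Step 2: inversion.** Define the positive decreasing function
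$$
w(t)=\int_0^\infty\frac{e^{-zt}}{1+z}\,dz\qquad(t>0).
$$
The Laplace transform of $e^{-t}w(t)$ is
$$
\int_0^\infty\frac{dz}{(1+z)(1+s+z)}=\frac{\ln(1+s)}{s}.
$$
The transform of $e^{-t}$ is $(1+s)^{-1}$, and the transform of the density $\gamma_\alpha$ of $G_\alpha$ is $(1+s)^{-\alpha}$.

Let $(B_1,B_2,B_3)\sim\operatorname{Dir}(1,1,\alpha)$. For nonnegative $f_1$ and $f_2$, a change of variables shows that the convolution of $e^{-t}f_1(t)$, $e^{-t}f_2(t)$ and $\gamma_\alpha(t)$ equals
$$
\gamma_{\alpha+2}(t)\ \mathbb E\big[f_1(tB_1)f_2(tB_2)\big].
$$
Expand the square in (4) and use uniqueness of Laplace transforms. For almost every $t>0$,
$$
\frac{Q(t)}{\gamma_{\alpha+2}(t)}=\xi^2\,\mathbb E\big[w(tB_1)w(tB_2)\big]+2\xi\eta M+\frac{\alpha+1}{\alpha}\,\eta^2,
\qquad M:=\mathbb E\,w(tB_1).\tag{5}
$$

**Step 3: positivity.** The density of $B_1$ is $(\alpha+1)(1-b)^\alpha$. Write $B_2=(1-B_1)B'$, where $B'$ is independent of $B_1$ and has density $\alpha(1-b)^{\alpha-1}$. This density is pointwise at least $\alpha/(\alpha+1)$ times that of $B_1$. Since $B_2\le B'$ and $w$ is positive and decreasing,
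$$
\mathbb E\big[w(tB_1)w(tB_2)\big]\ \ge\ M\,\mathbb E\,w(tB')\ \ge\ \frac{\alpha}{\alpha+1}M^2 .
$$
The right side of (5) is therefore at least
$$
\frac{\alpha}{\alpha+1}\Big(\xi M+\frac{\alpha+1}{\alpha}\,\eta\Big)^2\ \ge\ 0 .
$$
By continuity, $Q(t)\ge0$ for every $t$. ∎

**Proof of Proposition 1.** Let $Y_g=c_gG_{\alpha_g}$ be independent. Their means are $m_g=c_g\alpha_g$. Put $\bar m=\frac1n\sum_gm_g$ and $\bar\alpha=N/n$. By (2), it suffices to prove that $\mathbb E\,S_j(Y)\ge\beta_j(n,N)\,n\bar m$.

**Step 1: identical distributions.** Let $Z_1,\dots,Z_n$ be independent draws from the equal-weight mixture of the laws of the $Y_g$. For $y\ge0$,
$$
S_j(y)=\int_0^\infty\min\big\{j,\ \#\{g:y_g>t\}\big\}\,dt.
$$
Hoeffding (1956, Theorem 3) shows that, among sums of $n$ independent Bernoulli variables with a given expected sum, the binomial maximizes the expectation of every convex function. The function $\min\{j,\cdot\}$ is concave. Applying his theorem at each $t$ gives $\mathbb E\,S_j(Y)\ge\mathbb E\,S_j(Z)$.

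**Step 2: gamma distributions.** Let $Z'_1,\dots,Z'_n$ be independent copies of $\bar mG_{\bar\alpha}/\bar\alpha$, independent of $Z$. By Lemma 4, for every $t\ge0$,
$$
\mathbb E(Z_1-t)^+=\frac1n\sum_g\mathbb E\Big(\frac{m_g}{\alpha_g}G_{\alpha_g}-t\Big)^+\ \ge\ \mathbb E(Z'_1-t)^+ .
$$
With the other coordinates fixed, $S_j(y)$ is a constant plus $(y_g-t)^+$, where $t$ is the $j$th largest of those coordinates. Replacing each $Z_g$ by $Z'_g$ in turn therefore gives $\mathbb E\,S_j(Z)\ge\mathbb E\,S_j(Z')$. Finally, by (2),
$$
\mathbb E\,S_j(Z')=\frac{\bar m}{\bar\alpha}\,N\beta_j(n,N)=n\bar m\,\beta_j(n,N).\qquad∎
$$

### A.3 Average Value of Communication Capacity

**Proof of Theorem 1.** Fix $r$ and a cell from Lemma 1, with the groups from Lemma 3. By Lemma 2, the conditional law of $\tau$ is a mixture of laws $\operatorname{Dir}(b_1,\dots,b_d)$ with $\sum_ib_i=N$. Consider one component of this mixture, and define
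$$
P_g=\sum_{i\in I_g}\tau_i,\qquad\alpha_g=\sum_{i\in I_g}b_i,\qquad c_g=\frac1{\alpha_g}\sum_{i\in I_g}b_iv_i .
$$
By the aggregation property of the Dirichlet distribution, $P\sim\operatorname{Dir}(\alpha)$ and $\mathbb E[\tau_i\mid P]=b_iP_g/\alpha_g$ for $i\in I_g$. Thus $\mathbb E[y_g\mid P]=c_gP_g$. Lemma 3, Jensen's inequality and Proposition 1 give
$$
\mathbb E\,V(k,\mu_0)\ \ge\ \mathbb E\,S_{k-1}(y)\ \ge\ \mathbb E\,S_{k-1}(c_1P_1,\dots,c_nP_n)\ \ge\ \beta_{k-1}(n,N)\,\mathbb E\sum_gy_g .
$$
On the cell, $\sum_gy_g=\phi_r(\mu_0)$. Averaging over components and cells yields $\overline V(k)\ge\beta_{k-1}(n,N)\,\mathbb E\,\phi_r(\mu_0)$. The prior is almost surely interior, so monotone convergence proves the first claim. The second follows by taking $k=n-1$ and using $\overline V^*\ge\overline V(n)$. ∎

The next proofs use a classical representation. Let $e^{(r)}\in\mathbb R^n$ be the uniform distribution on the first $r$ coordinates. The decreasing probability vectors form a simplex with vertices $e^{(1)},\dots,e^{(n)}$. If $X$ is a uniformly distributed probability vector, its decreasing rearrangement is therefore $\sum_rW_re^{(r)}$, where $W$ is also a uniformly distributed probability vector. Hence
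$$
S_j(X)=\sum_{r=1}^nW_r\,\frac{\min\{j,r\}}{r}.\tag{6}
$$

**Proof of Corollary 1.** Here $N=d=n$ and $V^*=V(n,\cdot)$. Taking expectations in (6) gives $\beta_j(n,n)=\frac jn(1+H_n-H_j)$. In particular,
$$
1-\beta_{n-2}(n,n)=\frac1n\Big(\frac1{n-1}+\frac2n\Big)=\frac{3n-2}{n^2(n-1)}.
$$
Now apply Theorem 1. ∎

A function of a probability vector $x$ is *Schur-convex* if it weakly increases whenever all the sums $S_j(x)$ weakly increase. Symmetric convex functions have this property. The following lemma is the exponential case of Cohen and Sackrowitz (1987). A short proof is included for completeness.

**Lemma 5.** *Let $X$ be a uniformly distributed probability vector in $\mathbb R^n$, let $v\ge0$ be nonzero, and put $\rho_i=v_iX_i/\sum_lv_lX_l$. Then $\mathbb Ef(\rho)\ge\mathbb Ef(X)$ for every continuous Schur-convex $f$.*

**Proof.** By dominated convergence, we may assume that all $v_i>0$. Then $\rho$ is distributed as a normalized vector of independent exponential variables with means $v_i$. Its density relative to the uniform law is the convex function
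$$
x\ \longmapsto\ \Big(\prod_iv_i\Big)^{-1}\Big(\sum_ix_i/v_i\Big)^{-n}.
$$
Let $g$ be the average of this function over all permutations of the coordinates. Then $g$ is Schur-convex and $\mathbb E\,g(X)=1$. Since $f$ is symmetric, $\mathbb Ef(\rho)=\mathbb E[f(X)g(X)]$.

In (6), the variables $U_r=W_r/(W_1+\dots+W_r)$ for $r=2,\dots,n$ are independent. We have $S_j(X)=s_n$, where
$$
s_1=1,\qquad s_r=U_r\,\frac{\min\{j,r\}}{r}+(1-U_r)\,s_{r-1}.
$$
The ratio $\min\{j,r\}/r$ is nonincreasing in $r$, so it is at most $s_{r-1}$. Every $S_j(X)$ is thus nonincreasing in each $U_r$, and so are $f(X)$ and $g(X)$. Two coordinatewise nonincreasing functions of independent variables have nonnegative covariance (Esary, Proschan and Walkup, 1967). Hence $\mathbb E[f(X)g(X)]\ge\mathbb Ef(X)$. ∎

**Proof of Theorem 2.** A nonnegative concave function on the simplex that is not identically zero is positive on the interior. This applies to $V^*$, and hence to $\phi_r$ for all large $r$. Fix such an $r$ and a cell. Its vector $v$ is nonzero, and by Lemma 2 the coordinates $\tau$ are conditionally uniform. Lemma 3 with singleton groups gives
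$$
\frac{V(k,\mu_0)}{\phi_r(\mu_0)}\ \ge\ S_{k-1}(\rho),\qquad\rho_i=\frac{v_i\tau_i}{\sum_lv_l\tau_l}.
$$
Apply Lemma 5 to $f=h(S_1,\dots,S_{n-2})$ and average over cells. This proves the theorem with $\phi_r$ in place of $V^*$. Dominated convergence as $r\to\infty$ completes the proof. ∎

**Proof of Corollary 2.** By the stochastic dominance in Theorem 2, the probability in question is at most the probability that $1-S_{n-2}(\mu_0)\ge(1-\varepsilon)\frac2n$. By (6),
$$
1-S_{n-2}(\mu_0)=\frac{W_{n-1}}{n-1}+\frac{2W_n}{n}.
$$
After substituting $W_n=1-\sum_{r<n}W_r$, the event becomes
$$
W_1+\dots+W_{n-2}+\frac{n-2}{2(n-1)}\,W_{n-1}\ \le\ \varepsilon .\tag{7}
$$
The vector $(W_1,\dots,W_{n-1})$ is uniform on $D=\{z\ge0:\sum_rz_r\le1\}$. The nonnegative solutions of (7) form a simplex whose volume is $\frac{2(n-1)}{n-2}\varepsilon^{n-1}$ times that of $D$. ∎

### A.4 Belief-Threshold Games

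**Proof of Theorem 3.** We first verify (3). Revealing the event gives the sender one, which is her largest payoff. Now let $k<n$. A message that induces a risky action is sent only within a single event. Any $r$ such messages therefore have total probability at most $S_r(p)$. At an interior prior $S_k(p)<1$, so some message must induce the default, and $r\le k-1$. Revealing the $k-1$ most likely events and pooling the others attains $S_{k-1}(p)$.

For part 1, partition $\Omega$ into $n$ nonempty events with at most $N/n$ states each. This is possible because $n\le d\le N$. Choose positive integer Dirichlet parameters that sum to $N/n$ within each event. Then $p\sim\operatorname{Dir}(N/n,\dots,N/n)$. By (3), $\overline V(k)=\beta_{k-1}(n,N)$ for $2\le k<n$, and $\overline V(n)=\overline V^*=1$.

For part 2, $p=\mu_0$, so (3) gives equality in Corollary 1 and Theorem 2. If $\varepsilon\le1/4$, the simplex defined by (7) lies inside $D$. This gives equality in Corollary 2. ∎

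**Proof of Proposition 2.** Put $\alpha=N/n\ge1$, and let $Z_1,\dots,Z_n$ be independent copies of $G_\alpha/\alpha$. By (2), $n\beta_j(n,N)=\mathbb E\,S_j(Z)$. The first ratio in the proposition is therefore $\mathbb E\max_iZ_i$. The second is the expected average of the two smallest $Z_i$.

Suppose first that $\lambda>0$, so that $\alpha\to\infty$. Let $I(x)=x-1-\ln x$. By Cramér's theorem for the gamma family,
$$
\Pr[Z_1\ge x]=e^{-\alpha(I(x)+o(1))}\quad(x>1),\qquad\Pr[Z_1\le x]=e^{-\alpha(I(x)+o(1))}\quad(0<x<1).
$$
The number of $Z_i$ in either tail is binomial. Its mean tends to zero if $I(x)>1/\lambda$ and to infinity if $I(x)<1/\lambda$. Hence the largest $Z_i$ converges in probability to $x_+(\lambda)$, and the two smallest converge in probability to $x_-(\lambda)$.

There is a constant $C$ with $n\le e^{C\alpha}$. Since $\mathbb E\,e^{G_\alpha/2}=2^\alpha$, Markov's inequality gives
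$$
\Pr\big[\max_iZ_i\ge x\big]\ \le\ \min\big\{1,(2e^{C-x/2})^\alpha\big\}\ \le\ 2e^{C-x/2}.
$$
The order statistics are thus uniformly integrable, and their expectations converge.

For $\lambda=0$, let $\alpha'>\alpha$ and construct $G_{\alpha'}$ by adding an independent gamma variable to $G_\alpha$. Then $\mathbb E[G_\alpha/\alpha\mid G_{\alpha'}]=G_{\alpha'}/\alpha'$. By Jensen's inequality, $\beta_j(n,N)$ is nonincreasing in $N$. Compare $N$ with $N'=\lceil\lambda'n\ln n\rceil$ and let $\lambda'\downarrow0$. ∎

**Proof of Proposition 3.** The lower bound follows from (1), Corollary 1, and $\overline V(d)\ge\overline V(\ell)$.

For the example, take $T=1$ and $\ell$ events with sizes $\alpha_i\le\lceil d/\ell\rceil\le2d/\ell$. Let $j=k-1$, and let $G=(G_{\alpha_1},\dots,G_{\alpha_\ell})$ have independent coordinates. By (2) and (3), $\overline V(\ell)=1$ and $\overline V(k)=\mathbb E\,S_j(G)/d$. Two applications of Jensen's inequality give
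$$
\exp\Big(\frac{\mathbb E\,S_j(G)}{2j}\Big)\ \le\ \frac1j\sum_{i=1}^\ell\mathbb E\,e^{G_{\alpha_i}/2}\ \le\ \frac\ell j\,2^{2d/\ell}.
$$
Since $\ln(\ell/j)\le\ln(d/j)\le1+H_d-H_j$, it follows that
$$
\overline V(k)\ \le\ \frac{2j}{d}\ln\frac\ell j+(4\ln2)\frac j\ell\ \le\ (2+4\ln2)\,L\ \le\ 5L .\qquad∎
$$
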